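# Lower Bounds for Directed Physarum Dynamics without Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Straszak and Vishnoi proved that the discrete directed Physarum dynamics solves the transshipment problem once the instance has been *preconditioned* with auxiliary edges, and suggested that these edges might be dispensable. We show that removing them can slow the dynamics down exponentially, however the step sizes are chosen. For every $\delta\in(0,1)$ we construct $n$-vertex unit-cost instances with total demand $b_P$ between $2^{n^{\Omega(1)}}$ and $2^n$, and a starting point with entries in $[1,2]$, such that every sequence of Euler steps that keeps the iterates positive needs $b_P^{2-\delta}$ steps to come within distance 1 of a flow. The exponent 2 is optimal, and with preconditioning the same instances take $\mathrm{poly}(n)$ steps. For a fixed step size, we prove an exponential lower bound already for unit-cost shortest paths started from the all-ones vector.

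## 1 Introduction

The slime mold *Physarum polycephalum* finds shortest paths in mazes [8], and a model of this behavior [12] has given rise to a family of algorithms based on electrical flows. We study the directed member of the family, introduced in [6].

An instance of the directed transshipment problem consists of a weakly connected directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c\in\mathbb Z_{>0}^E$, and nonzero demands $b\in\mathbb Z^V$. Let $(Bf)_v$ be the net inflow of $f$ at $v$. A *flow* is a vector with $Bf=b$, and the task is to find a non-negative flow of minimum cost. We assume that one exists, and write $C=\max_e c_e$ and $b_P=\sum_{v:b_v>0}b_v$. The dynamics keeps a vector $x(k)>0$, computes the electrical flow $q(k)$ for the conductances $x_e(k)/c_e$, and sets
$$x(k+1)=(1-h_k)x(k)+h_kq(k),\qquad h_k\in(0,1).\tag{1.1}$$
Since $q(k)$ can have negative entries, a step can destroy positivity. We call a run $x(0),\dots,x(K)$ *valid* if all its vectors are positive.

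An attractive feature of the dynamics is that $x(0)$ need not be a flow. In continuous time it converges to an optimum from every positive point [11]. The efficiency results for (1.1), however, assume more. The bound of [11] requires a feasible start. The bounds of [2] for shortest paths and of [10] for transshipment use *preconditioning*: an expensive edge with a large initial value is added from every source to every sink. Becker et al. [3] allow all "strongly dominating" starts and precondition the others. The authors of [10] observe that their argument for a general start needs a very small step, but remark that preconditioning may be unnecessary. This leads to the following question:

*Can a good choice of step sizes replace preconditioning?*

The earlier lower bounds do not answer it. An example in [10, Appendix B] needs $\Omega(C/h)$ steps of size $h$. In [3] this is refined to $\Omega(\mathrm{opt}\cdot(h\Phi)^{-1}\ln(1/\varepsilon))$ for accuracy $\varepsilon$, where $\Phi$ is the cost gap between optimal and non-optimal basic solutions. Both measure the time needed to distinguish solutions of nearly equal cost. We show that an earlier phase, in which the dynamics is still approaching feasibility, can be exponentially long even when all costs equal 1.

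### 1.1 Our results.

Our main theorem covers every sequence of step sizes, including one chosen with full knowledge of the instance.

**Theorem 1.1 (Main theorem: arbitrary step sizes).** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $n$, the following holds. There are a feasible unit-cost instance on a simple $n$-vertex graph, with $2^{n^\gamma}\le b_P\le 2^n$, and a vector $\hat x\in[1,2]^E$ with $O(n)$-bit rational entries, such that every valid run that starts at a positive multiple of $\hat x$ and ends within $\ell_\infty$-distance $1$ of a flow has at least $b_P^{2-\delta}$ steps.*

The demands in Theorem 1.1 are written in binary. For a fixed step size, as used in [10], neither large demands nor a special start are needed.

**Theorem 1.2 (Fixed step size).** *For infinitely many $n$ there is a feasible unit-cost shortest path instance ($b_P=1$) on a simple $n$-vertex graph with the following property. Every valid run that starts at the all-ones vector and ends within $\ell_\infty$-distance $1/10$ of a flow contains a step with $h_k\le2^{-n/9}$. If all its step sizes are equal, it has at least $2^{n/9}$ steps.*

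We complement these lower bounds with two upper bounds.

**Theorem 1.3 (Upper bounds).** *Consider a feasible instance, $\varepsilon\in(0,1/2)$, $M\ge\max(2,b_P)$ and $x(0)\in[1,M]^E$. Each of the following gives a valid run that ends within $\ell_\infty$-distance $\varepsilon$ of an optimal flow.*

1. *Without preconditioning, an explicit adaptive rule for $h_k$, run for $O(n^4C^3b_P^2\ln(mM/\varepsilon))$ steps.*
2. *With preconditioning, the fixed step $h=1/(8n^5C^2)$, run for $O(n^7C^3\ln(mM/\varepsilon))$ steps. Here we add, whenever $b_u<0<b_v$, an edge $(u,v)$ of cost $nC$ and initial value $2\|x(0)\|_1|b_u|b_v$.*

For the all-ones start, the preconditioning in part 2 is that of [10]. On the instances of Theorem 1.1 it lowers the number of steps from $2^{n^{\Omega(1)}}$ to $\mathrm{poly}(n)$. Part 1 shows that the exponent 2 in Theorem 1.1 cannot be increased. It also shows that no exponential bound for arbitrary steps is possible when costs and demands are given in unary. Theorems 1.2, 1.1 and 1.3 are proved in Sections 4, 5 and 6 respectively.

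**Discussion and open problems.** Our lower bounds concern the explicit scheme (1.1), with one step size shared by all edges. We do not know whether similar bounds hold for implicit schemes. The exponent $\gamma$ that we obtain is small, and it would be interesting to know the true worst case as a function of $n$.

## 2 Technical overview

After a change of variables, a run becomes a polygonal curve $y(s)>0$ with $By(s)=Bx(0)+sb$. Let $P(s)$ be the accumulated vertex potentials. In continuous time, the drop of $P$ along an edge $e$ equals $c_e\ln(y_e(s)/y_e(0))$. Euler steps add a non-negative term to this identity, which we call the *loss* of $e$. For Theorem 1.2, the sign of the loss is all we need: it forces a certain cut to be exponentially thin at $s=3$.

An adaptive rule can slow down at one such cut, so for Theorem 1.1 we need many of them. We use a parametric closure problem whose optimum changes $N$ times, with $N$ exponentially large, in the spirit of the parametric minimum cut examples of Carstensen [5] and Mulmuley [7]. We call it a *counter*. If a large potential difference is held across the counter, the level sets of $P$ are optimal closures. The potential of one vertex must then rise and fall $N$ times.

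The difficulty is that the run need not follow the continuous trajectory. Lower bounds for path-following methods, such as [1], use the fact that the iterates stay near the central path. Here nothing enforces this. Long steps create large losses, and large losses can disable the counter.

Our main idea is to make this damage drive another counter. The loss of an edge is roughly the sum of its squared potential increments, divided by its cost. We build the counter from expensive edges and attach cheap *sensor* edges, which collect far more loss. Later the demands force flow through the sensors. Their loss then appears as a potential difference across the next counter, which is therefore much harder to disable. Along a chain of counters, either one of them runs to completion, or the sum of squared increments grows geometrically. Both outcomes require more than $N^2$ steps.

## 3 Preliminaries

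### 3.1 Rescaled runs and their losses.

Parallel edges are allowed unless stated otherwise. For $e=(u,v)$ put $\Delta_ep=p_u-p_v$. Then $q_e(k)=x_e(k)\Delta_ep(k)/c_e$ for a potential vector $p(k)$. We write $b(S)=\sum_{v\in S}b_v$, and $\operatorname{osc}p=\max p-\min p$. A vertex set is *closed* if no edge leaves it.

For a valid run, define
$$1+s_k=\prod_{i<k}(1-h_i)^{-1},\quad \eta_k=s_{k+1}-s_k,\quad y(s_k)=(1+s_k)x(k),\quad \pi(k)=\frac{h_k\,p(k)}{1-h_k}.$$
Then $\eta_k=h_k(1+s_{k+1})$, and (1.1) becomes
$$y_e(s_{k+1})=y_e(s_k)+\eta_kq_e(k)=y_e(s_k)\bigl(1+\Delta_e\pi(k)/c_e\bigr).$$
Validity means that $\Delta_e\pi(k)>-c_e$ for all $e$ and $k$. Extend $y$ linearly between the times $s_k$, and put $d=Bx(0)$. We have
$$By(s)=d+sb,\qquad Bx(k)-b=\frac{d-b}{1+s_k}.\tag{3.1}$$

Let $\theta_k(s)\in[0,1]$ be the fraction of step $k$ completed at time $s$. With $\psi(a)=a-\ln(1+a)$, define
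$$P(s)=\sum_k\theta_k(s)\pi(k),\qquad \ell_e(s)=\sum_kc_e\,\psi\bigl(\theta_k(s)\Delta_e\pi(k)/c_e\bigr).$$
The loss $\ell_e$ is non-negative and non-decreasing (Appendix A). Taking logarithms in the product formula for $y_e$ (compare [10, Lemma 5.2]) gives
$$\Delta_eP(s)=c_e\ln\frac{y_e(s)}{y_e(0)}+\ell_e(s).\tag{3.2}$$

**Fact 3.1 (Sweep sets).** *If $S=\{v:\pi_v(k)\le a\}$ is neither empty nor $V$, then*
$$\eta_kb(S)=\sum_{e\text{ crossing }S}y_e(s_k)|\Delta_e\pi(k)|/c_e>0.$$
*Moreover, $\operatorname{osc}\pi(k)\le-b^\top\pi(k)$.*

*Proof.* All current across the cut runs into $S$, which gives the identity. By integrality $b(S)\ge1$. Integrating $b(S)$ over $a\in[\min\pi,\max\pi]$ gives $-b^\top\pi$. □

**Fact 3.2 (Equivalent instances).** *Each of the following operations induces a bijection between valid runs that preserves the number of steps:*

1. *splitting an edge into parallel copies of the same cost that share its initial value equally;*
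2. *replacing every edge $e$ by a path of $2c_e$ unit-cost edges, each of initial value $x_e(0)$, with zero demand at the new vertices;*
3. *multiplying $x(0)$ by $\alpha>0$.*

*The first two preserve the times $s_k$. The third multiplies them by $\alpha$.*

*Proof.* The first two follow from the parallel and series laws, since doubling all resistances does not change $q$. For the third, multiply all $y(s_k)$ and $\eta_k$ by $\alpha$. Again $q$ is unchanged, and every sequence of positive $\eta_k$ comes from a unique sequence of $h_k\in(0,1)$. □

## 4 Lower bound for a fixed step size

*Proof of Theorem 1.2.* Let $L$ be a large integer. Take vertices $1,2,3,4$, with $b=(-1,0,0,1)$, and the following edges.

| edge | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(3,1)$ | $(4,2)$ |
|---|---|---|---|---|---|
| cost | $L$ | $1$ | $L$ | $1$ | $1$ |
| initial value | $1$ | $1$ | $1$ | $2$ | $2$ |

Split each of the last two edges in two, and subdivide as in Fact 3.2. This gives a simple unit-cost graph with $n=4L+7$ and the all-ones start. Vertex 2 has degree 4, and by (3.1) its imbalance after $K$ steps is $2/(1+s_K)$. So a run that ends within $1/10$ of a flow has $s_K\ge4$.

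We analyze this run on the four-vertex graph. By (3.1),
$$y_{12}-y_{31}=y_{34}-y_{42}=s-1,\qquad y_{23}-y_{31}-y_{42}=s-3.$$
Summing (3.2) around the cycle $1,2,3$ gives $y_{12}^Ly_{23}y_{31}\le2$. At $s=3$ we have $y_{12}\ge2$, so $y_{23}y_{31}\le2^{1-L}$. The cycle $2,3,4$ likewise gives $y_{23}y_{42}\le2^{1-L}$. Adding these inequalities yields $y_{23}(3)^2\le2^{2-L}$.

By validity, $\Delta_{23}\pi=-\Delta_{12}\pi-\Delta_{31}\pi<L+1$. Hence a step multiplies $y_{23}$ by at most $L+2$. Choose $k$ with $s_k\le3<s_{k+1}$. Since $y_{23}$ is monotone during a step and $y_{23}(s)>s-3$,
$$s_{k+1}-3<y_{23}(s_{k+1})\le(L+2)2^{1-L/2}<1.$$
Thus the run has a further step, and
$$h_{k+1}\le\eta_{k+1}<y_{23}(s_{k+2})\le(L+2)^22^{1-L/2}\le2^{-n/9}.$$
If all steps equal $h$, then $(1-h)^K\le1/5$, and so $K\ge1/h\ge2^{n/9}$. □

## 5 Lower bound for arbitrary step sizes

We first build the counter and the instance, then establish properties shared by all valid runs, and finally prove Theorem 1.1.

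### 5.1 The counter.

For an integer $r\ge2$, put $N=r^{r-1}$, $U=(8r)^r$ and $\Lambda=2(2r)^r$. Exponentially many changes of the optimum are known from [5, 7]. We give a direct construction because we need their number to be almost as large as the total slope. The encoding of products by closure constraints is standard [9].

**Lemma 5.1 (Counter).** *There are an acyclic graph $H$ with $O(r^4)$ vertices and edges, a vertex $v^\circ$, weights $w_v(\lambda)=\alpha_v+\beta_v\lambda$ with integer coefficients, and integers $0\le\lambda_0<\dots<\lambda_N<\Lambda$ such that:*

1. *$\sum_v|\beta_v|\le U/4$ and $\sum_v|\alpha_v|\le\Lambda U/2$;*
2. *for each $i$, the closed set of maximum $w(\lambda_i)$-weight is unique, and it contains $v^\circ$ exactly when $i$ is odd.*

*Proof.* Let $\sigma_i=4(2r)^{i-1}$ and $\mu_i=(8r)^{i-1}$. Then
$$(r-1)\sum_{i'<i}\sigma_{i'}<\sigma_i/2,\qquad(r-1)\sum_{i'<i}\mu_{i'}<\mu_i/8.\tag{5.1}$$
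For $1\le i\le r$ and $1\le l\le r-1$, take two separate 0/1 variables $u_{il}$ and $\bar u_{il}$, of *level* $i$. Define
$$F_\lambda=\sum_{i,l}\mu_i\Bigl[u_{il}\Bigl(\lambda-(l-\tfrac14)\sigma_i-\sum_{i'>i,\,l'}\sigma_{i'}(1-\bar u_{i'l'})\Bigr)+\bar u_{il}\Bigl((l-\tfrac14)\sigma_i-\lambda+\sum_{i'>i,\,l'}\sigma_{i'}u_{i'l'}\Bigr)\Bigr].$$
Let $H$ have a vertex for each monomial of $F_\lambda$, weighted by its coefficient. Each quadratic monomial has an edge to each of its two variables. Quadratic coefficients are positive, so the maximum-weight closed sets correspond to the maximizers of $F_\lambda$.

The term $(i,l)$ contributes $2\mu_i$ to $\sum|\beta_v|$ and at most $3\Lambda\mu_i$ to $\sum|\alpha_v|$. Part 1 follows from (5.1).

Now let $\lambda=\sum_ia_i\sigma_i$ with digits $a_i\in\{0,\dots,r-1\}$. We claim that the only maximizer has $u_{il}=1$ exactly for $l\le a_i$, and $\bar u_{il}=1-u_{il}$. Take any other assignment, and let $i$ be the highest level with a wrong variable. The factors multiplying $u_{il}$ and $\bar u_{il}$ in the term $(i,l)$ are then $\zeta$ and $-\zeta$, where
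$$\zeta=\sum_{i'\le i}a_{i'}\sigma_{i'}-(l-\tfrac14)\sigma_i.$$
By (5.1), $\zeta\ge\sigma_i/4$ if $l\le a_i$, and $\zeta\le-\sigma_i/4$ otherwise. Correcting one wrong variable of level $i$ gains at least $\mu_i\sigma_i/4$ in its own term. It loses less than $\mu_i\sigma_i/8$ in the terms of lower levels. This proves the claim.

Finally, let $v^\circ=u_{11}$, and let $\lambda_0,\dots,\lambda_N$ be the smallest $N+1$ of the $2N$ values with $a_1\in\{0,1\}$. Their digits $a_1$ alternate. □

### 5.2 The instance and its properties.

Fix an integer $\kappa\ge1$, and let $r$ be a sufficiently large multiple of $\kappa$. Set
$$J=r/\kappa,\quad\rho=r^7,\quad A=r^{2\kappa},\quad\Gamma=A\rho^3,\quad L=100\rho^2\Gamma,\quad X=2U,$$
$$\tau_j=(6\rho)^{j-J-1}\ \ (0\le j\le J),\qquad s^*=2\tau_J<1,\qquad\omega(s)=1+s/\tau_0.$$
The $j$-th counter will operate during the *window* $[\tau_j,2\tau_j]$.

**Vertices.** There are a *ground* $g$ and a *seed* $z_0$. For $1\le j\le J$, *stage* $j$ consists of a copy $H_j$ of $H$, on a vertex set $V_j$, and a *top* $t_j$. Let $Q_j=\bigcup_{i\le j}(V_i\cup\{t_i\})$. For each $1\le j<J$ and $v\in Q_j$ there is a *sensor* $z_{j,v}$. All vertices other than $g$ and $z_0$ are called *inner*.

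**Edges.** A *double edge* consists of two parallel edges: a *stiff* edge of cost $\Gamma$ and a *guard* of cost 1.

- Every edge of every $H_j$ is a double edge. There are also double edges $(g,v)$ for $v\in Q_J$, and $(v,t_j)$ for $v\in V_j$.
- A sensor $z=z_{j,v}$ has unit-cost edges $(g,z)$ and $(z,v)$, and a double edge $(z,t_{j+1})$.
- The seed has a unit-cost edge $(g,z_0)$, an edge $(z_0,g)$ of cost $L$, and a double edge $(z_0,t_1)$.

**Initial values.** Every edge starts at $X$, with the following exceptions.

- For each sensor $z$, the edge $(g,z)$ starts at $6X$.
- The edges $(g,z_0)$ and $(z_0,g)$ start at $2X$ and $LX$ respectively.
- For $v\in V_j$, the guard $(v,t_j)$ starts at $(\mathrm{indeg}(v)-1)X$, and the guard $(g,v)$ starts at $(\mathrm{outdeg}(v)-1)X+\beta_v-\alpha_v/\Lambda$. Degrees count parallel edges separately.

By Lemma 5.1(1), all initial values are at least $X/2$.

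**Demands.** Put
$$b_v=-\beta_v/\tau_j\ \ (v\in V_j),\qquad b_{t_j}=\rho X/\tau_j,\qquad b_{z_{j,v}}=-X/\tau_j,\qquad b_{z_0}=-LX/\tau_0,$$
and choose $b_g$ so that the sum is zero. All demands are integers. By (3.1), the net *outflow* of $y(s)$ equals
$$\frac{w_v\bigl(\Lambda(s/\tau_j-1)\bigr)}{\Lambda}\ \text{ at }v\in V_j,\qquad X\Bigl(\frac s{\tau_j}-3\Bigr)\ \text{ at }z_{j,v},\qquad LX\omega(s)\ \text{ at }z_0.\tag{5.2}$$

The instance is feasible. Send the supply of each source in $V_i$ to $t_i$. Send the supply of each sensor $z_{j,v}$ through $v$ to the top $t_i$ of the stage containing $v$; here $i\le j$. The top $t_i$ receives fewer than $\rho$ contributions, each at most $X/\tau_i$. Send the supply of $z_0$ to $g$, and meet all remaining inner demands directly from $g$.

The graph has $O(r^6)$ vertices and edges. For large $r$, it thus has fewer than $\rho$ vertices, and the initial values of the edges other than $(z_0,g)$ sum to at most $\rho X$. We also have
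$$\max\{2\rho\,\omega(s^*),\ \rho X\Lambda,\ 3N^2\}<e^\rho,\tag{5.3}$$
since the left side is $e^{O(r\ln r)}$.

The positive inner demands sum to at most $3\rho X/\tau_1=X/(2\tau_0)$. Hence every nonempty set $S$ of inner vertices satisfies
$$b(S)\le X/(2\tau_0),\qquad\text{and}\qquad X/2\le d(S)\le\rho X\ \text{ if $S$ is closed.}\tag{5.4}$$
The inner vertices form a closed set and induce an acyclic graph. Apply (3.1) and (5.4) to the set reachable from an inner vertex $v$. This shows that
$$\sum_{e\text{ entering }v}y_e(s)\le\rho X\omega(s).\tag{5.5}$$

From now on we fix a valid run and normalize $\pi_g(k)=0$.

**Lemma 5.2 (Bounded increments).** *In every step, $0\le\pi_{z_0}<1$ and $\operatorname{osc}\pi\le\rho$.*

*Proof.* Every vertex other than $g$ has a unit-cost edge from $g$, so validity gives $\pi<1$. If $\pi_{z_0}<0$, then the sweep set $\{v:\pi_v\le\pi_{z_0}\}$ contains $z_0$ but not $g$. Its demand is negative by (5.4), contradicting Fact 3.1.

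Let $y_1$, $y_2$ and $y_3$ be the total values on $(z_0,g)$, $(g,z_0)$ and $(z_0,t_1)$. Then $y_1-y_2+y_3=LX\omega$. Since $\pi_{z_0}\ge0$ in every step, $y_2\le2X$, and so $y_1\le LX\omega+2X$. Since $\pi_{z_0}<1$, a step increases $y_1$ by at most $y_1/L$. Let primes denote values after step $k$. Using (5.5),
$$LX(\omega'-\omega)\le y_1/L+y_2+y_3'\le2\rho X\omega'.$$
Consequently,
$$\frac{\eta_k}{\tau_0+s_k}=\frac{\omega'-\omega}{\omega}\le\frac{4\rho}L\le\frac1\Gamma.\tag{5.6}$$

Sort the entries of $\pi$, and suppose that two consecutive non-positive entries differ by $a>1$. The set $S$ below this gap is inner. It is also closed: an edge leaving it, or the guard of that edge, would violate validity. All edges entering $S$ cost at most $\Gamma$. Fact 3.1 and (5.4) give
$$\eta_kb(S)\ge\frac a\Gamma\bigl(d(S)+s_kb(S)\bigr)\ge\frac a\Gamma(\tau_0+s_k)\,b(S).$$
As $b(S)>0$, this contradicts (5.6). So all gaps are at most 1. □

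For vertices $u,v$, define
$$W_{uv}(s)=\sum_k\theta_k(s)^2\bigl(\pi_u(k)-\pi_v(k)\bigr)^2.$$
This quantity is non-decreasing in $s$, and $W_{uv}\le2W_{uz}+2W_{zv}$ for every vertex $z$.

**Lemma 5.3 (Edge estimates).** *Let $e=(u,v)$ have an inner head. At every time $s\le s^*$ of the run:*

1. *if $c_e=1$, then $\ell_e\ge W_{uv}/(3\rho)$;*
2. *if $e$ is stiff, then $\Delta_eP\le W_{uv}/\Gamma+\Gamma\rho$;*
3. *if $\Delta_eP\le-\Gamma\rho$, then $y_e(s)\le e^{-\rho}y_e(0)$.*

*Proof.* Part 1 follows from Lemma 5.2 and (A.2). For a stiff edge, Lemma 5.2 and (A.1) give $\ell_e\le W_{uv}/\Gamma$. By (5.3) and (5.5), $y_e(s)/y_e(0)\le e^\rho$. Now part 2 follows from (3.2). Part 3 follows from (3.2) because $\ell_e\ge0$ and $c_e\le\Gamma$. □

We call an edge as in part 3 *thin*. By (5.3), the thin edges together carry less than $1/\Lambda$.

### 5.3 Proof of the lower bound.

Put
$$\Theta_j=\Gamma^2\rho A^{j-1},\qquad\xi_j=5\Theta_j/\Gamma\ge5\Gamma\rho.$$
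Call stage $j$ *calm* if $W_{vg}(2\tau_j)\le\Theta_j$ for all $v\in Q_j$. If stage $j$ is calm and $s\le2\tau_j$, Lemma 5.3(2) gives
$$\Delta_eP\le\xi_j\ \text{ for every edge within }Q_j\cup\{g\};\quad\text{in particular, }P_v\ge-\xi_j\text{ for }v\in Q_j.\tag{5.7}$$

In the three lemmas of this subsection we assume that **the run has $K\le N^2$ steps and $s_K\ge s^*$.**

**Lemma 5.4 (A calm counter has a low top).** *If stage $j$ is calm, then $P_{t_j}(s)<6\rho\xi_j$ for some $s\in[\tau_j,2\tau_j]$.*

**Lemma 5.5 (Loss raises the next top).** *Suppose that stage $j$ is calm, and that either $j=1$ or stage $j-1$ is not calm. Then $P_{t_j}(s)\ge6\rho\xi_j$ for all $s\in[\tau_j,2\tau_j]$.*

*Proof of Theorem 1.1 assuming Lemmas 5.4 and 5.5.* Under the assumption above, the two lemmas show that there is no first calm stage. In particular stage $J$ is not calm, so some $v$ has $W_{vg}(s^*)>\Theta_J$. But Lemma 5.2 gives
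$$W_{vg}(s^*)\le K\rho^2\le N^2\rho^2\le A^J\rho^2\le\Theta_J.$$
This is a contradiction. Hence every valid run with at most $N^2$ steps has $s_K<s^*<1$.

Now start from $\alpha x(0)$, for any $\alpha>0$. By Fact 3.2, a valid run with at most $N^2$ steps has $s_K<\alpha$. By (3.1), its final imbalance at a sensor $z_{j,v}$ is
$$\frac{X(3\alpha+1/\tau_j)}{1+s_K}\ge X.\tag{5.8}$$

To obtain the stated instance, multiply $x(0)$ by $2/X$, so that its entries lie in $[1,2L]$. Split each edge of value $a$ into $\lfloor a\rfloor$ copies, and subdivide as in Fact 3.2. The result is a simple unit-cost graph with a start $\hat x\in[1,2]^E$ whose entries have $O(r\ln r)$ bits. Its size satisfies
$$L\le n\le m\le4\rho L^2\le r^{78+4\kappa}.$$
Since $X>m$, (5.8) shows that $N^2$ steps from any positive multiple of $\hat x$ leave the iterate at distance more than 1 from every flow.

Finally, $LX/\tau_0\le b_P\le2LX/\tau_0$. Therefore
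$$\ln b_P=(1+7/\kappa+o(1))\,r\ln r,\qquad\ln N^2=(2-o(1))\,r\ln r.$$
Choose $\kappa$ with $2/(1+7/\kappa)>2-\delta$, and put $\gamma=1/(78+4\kappa)$. For large $r$ we get $N^2\ge b_P^{2-\delta}$ and $2^{n^\gamma}\le2^r\le b_P\le2^n$. □

It remains to prove the two lemmas. We abbreviate $\xi=\xi_j$.

*Proof of Lemma 5.4.* Put $D=6\rho\xi$, and suppose that $P_{t_j}\ge D$ throughout the window. Fix $i$, and consider the time $s=\tau_j(1+\lambda_i/\Lambda)$. Let $S^*$ be the optimal closed set of $H_j$ for $w=w(\lambda_i)$.

Call an interval $(a,a+2\xi)\subseteq[0,D]$ *empty* if it contains no $P_v$ with $v\in V_j$. We claim that for every empty interval, the set $S=\{v\in V_j:P_v\ge a+2\xi\}$ equals $S^*$.

By (5.7), $S$ is closed in $H_j$. An edge entering $V_j$ starts at $g$ or at a sensor $z=z_{j',v}$ with $j'\ge j$. For such a sensor, (5.2) gives $y_{(g,z)}\ge X$, and so (3.2) gives $P_z\le\ln6<2$. Hence every edge entering $S$, and every edge from $V_j\setminus S$ to $t_j$, has $\Delta_eP\le2-2\xi\le-\Gamma\rho$. All these edges are thin.

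Because $S^*$ is closed in $H_j$, an edge leaving $S^*\setminus S$ ends in $S^*\cap S$ or at $t_j$. For the same reason, an edge entering $S\setminus S^*$ starts outside $S$. These two families of edges are disjoint, and both are thin. By (5.2), the net outflow of any $T\subseteq V_j$ is $w(T)/\Lambda$. Thus
$$w(S^*)-w(S)=w(S^*\setminus S)-w(S\setminus S^*)\le\Lambda\sum_{e\text{ thin}}y_e<1.$$
The weights are integers and the optimum is unique, so $S=S^*$.

Since $|V_j|<\rho$, both $[0,D/3]$ and $[2D/3,D]$ contain an empty interval. The copy of $v^\circ$ in $H_j$ therefore has potential at least $2D/3$ when $i$ is odd, and at most $D/3$ when $i$ is even. So the total variation of its potential satisfies
$$\sum_k\theta_k(2\tau_j)\,|\pi_{v^\circ}(k)|\ge ND/3=2\rho\xi N.$$
By Cauchy–Schwarz and calmness, $K\Theta_j\ge4\rho^2\xi^2N^2$. This gives $K\ge100\rho^2\Theta_jN^2/\Gamma^2>N^2$, a contradiction. □

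For Lemma 5.5 we need to know that a sensor moves little relative to the ground until the end of its window. The motion of the vertex it observes is then recorded on the edge between them.

**Lemma 5.6 (Sensors stay still).** *If $j\ge2$, stage $j$ is calm and $z=z_{j-1,v}$, then $W_{gz}(2\tau_{j-1})\le9\rho\xi_j$.*

*Proof.* Cut the run at time $2\tau_{j-1}$, and count the last partial step as a step. Let $e=(g,z)$. By Lemma 5.3(1), it suffices to show that $\ell_e\le3\xi$.

Let $y_{\rm out}$ be the total value on the three edges leaving $z$. By (5.2),
$$y_e(s)=X(3-s/\tau_{j-1})+y_{\rm out}(s).$$
With (5.3) and (5.5), this gives $X\le y_e\le e^\rho X$. By Lemma 5.2 and (A.3), a single step adds at most $\rho$ to $\ell_e$.

Identity (3.2) gives $P_z\le2-\ell_e$. Once $\ell_e\ge2\xi+2$, we therefore have $P_z\le-2\xi$. Since $P_v,P_{t_j}\ge-\xi$ by (5.7), all edges leaving $z$ are thin from then on, and $y_{\rm out}\le3Xe^{-\rho}$.

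Consider a step that starts after this moment and has duration $\eta$. It keeps $y_e$ in $[X,4X]$, and multiplies it by a factor $1+a$ with $|a|\le\eta/\tau_{j-1}+3e^{-\rho}$. By (A.3) its loss is at most $4|a|$. Together these steps add at most $4(2+3N^2e^{-\rho})\le12$. Hence $\ell_e\le2\xi+2+\rho+12\le3\xi$. □

*Proof of Lemma 5.5.* Fix $s\in[\tau_j,2\tau_j]$.

*Case $j=1$.* By (5.2) and (5.5), the edge $(z_0,g)$ carries at least $(L-\rho)X\omega(s)\ge3LX$. So (3.2) gives $P_{z_0}\ge L$. Since $0\le\pi_{z_0}<1$, we also have $W_{z_0g}\le P_{z_0}$. Apply Lemma 5.3(2) to $(z_0,t_1)$:
$$P_{t_1}\ge P_{z_0}-\frac{2P_{z_0}+2\Theta_1}\Gamma-\Gamma\rho\ge\frac L2-\xi=(10\rho-1)\xi\ge6\rho\xi.$$

*Case $j\ge2$.* Stage $j-1$ is not calm, so some $v\in Q_{j-1}$ has
$$W_{vg}(2\tau_{j-1})>\Theta_{j-1}=\rho^3\xi/5.$$
Let $z=z_{j-1,v}$. By Lemma 5.6,
$$W_{zv}(s)\ge W_{zv}(2\tau_{j-1})\ge\rho^3\xi/10-9\rho\xi.\tag{5.9}$$

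At time $s$, the net outflow of $z$ is at least $(6\rho-3)X$. The top $t_j$ has no outgoing edges, so its total inflow is $d_{t_j}+sb_{t_j}\le3\rho X$. Hence the edge $(z,v)$ carries at least its initial value $X$. By (3.2), Lemma 5.3(1) and (5.7),
$$P_z\ge P_v+\ell_{(z,v)}\ge\frac{W_{zv}}{3\rho}-\xi.$$
Calmness gives $W_{zt_j}\le2W_{zv}+8\Theta_j$. Apply Lemma 5.3(2) to $(z,t_j)$, and then use (5.9):
$$P_{t_j}\ge\frac{W_{zv}}{3\rho}-\xi-\frac{2W_{zv}+8\Theta_j}\Gamma-\Gamma\rho\ge\frac{W_{zv}}{4\rho}-3\xi\ge\Bigl(\frac{\rho^2}{40}-6\Bigr)\xi\ge6\rho\xi.\qquad\square$$

## 6 Upper bounds

Both parts of Theorem 1.3 follow from one criterion. It combines flow rounding, as in [6, 10], with the $\varepsilon$-complementary slackness test of Bertsekas [4]. Since $|q_e|\le b_P$ [10, Fact 3.1], every valid run from $x(0)\in[1,M]^E$ satisfies $x(k)\le M$. Put $T=2nC\ln(4mM/\varepsilon)$.

**Lemma 6.1 (Small loss implies optimality).** *Let $t=\ln(1+s_K)$. If $t\ge T$ and $\ell_e(s_K)\le t/(2n)$ for all $e$, then $x(K)$ is within $\varepsilon$ of an optimal flow.*

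*Proof.* By (3.2),
$$\frac{\Delta_eP}t-c_e=\frac1t\Bigl(c_e\ln\frac{x_e(K)}{x_e(0)}+\ell_e\Bigr).$$
This is less than $1/n$ on every edge. It is greater than $-1/n$ on $F=\{e:x_e(K)\ge\varepsilon/(4m)\}$. So if a non-negative flow is supported on $F$, every simple cycle of its residual graph has cost greater than $-1$. Costs are integers, so such a flow is optimal.

Let $x'$ be $x(K)$ with the entries outside $F$ set to zero. By (3.1),
$$\|Bx'-b\|_1\le\varepsilon/2+4mMe^{-t}\le\varepsilon.$$
Every set $S$ that is closed in $(V,F)$ has $b(S)\ge-\varepsilon$, and hence $b(S)\ge0$. By the maxflow-mincut theorem, some non-negative flow $f$ is supported on $F$. Decompose $f-x'$ into paths and cycles that agree with it in sign, and add only the paths to $x'$. Their total value is at most $\varepsilon$, and the result is a non-negative flow supported on $F$. □

*Proof of Theorem 1.3.* For part 1, choose $h_k$ so that $\operatorname{osc}\pi(k)=\nu:=1/(12n^2Cb_P)$. Shorten the last step so that $t=T$. The run is valid because $\nu<1$.

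Let $Z=\sum_k\operatorname{osc}\pi(k)$, summed over any initial part of the run. By (A.1), $\ell_e\le\nu Z$ at the end of that part. An optimal flow $f^\star$ is acyclic, so $\sum_ef_e^\star\le nb_P$. Fact 3.1 and (3.2) give
$$Z\le-b^\top P=\sum_ef^\star_e\Delta_eP\le nCb_P(T+\ln M)+nb_P\nu Z.$$
Therefore $Z\le3nCb_PT$. The run reaches $t=T$ within $1+3nCb_PT/\nu$ steps, and its losses are at most $T/(4n)$. Lemma 6.1 applies.

For part 2, we follow the sweep argument of [10, Lemma 5.1]. The new edges add $2\|x(0)\|_1b_P\,b$ to $d$. Hence $d(S)\ge b(S)$ whenever $b(S)\ge1$. By (3.1), every sweep set satisfies $(Bx(k))(S)\ge b(S)$. Fact 3.1 then bounds each gap between consecutive entries of $p(k)$ by the largest cost, $nC$. Thus $\operatorname{osc}\pi(k)\le2hn^2C\le1/2$, and by induction the run is valid.

By (A.1) and $t\ge Kh$, we have $\ell_e\le4Kh^2n^4C^2\le t/(2n)$. Apply Lemma 6.1 to the enlarged instance, with $nC$, $m+n^2$ and $2mM^3$ in place of $C$, $m$ and $M$. This gives the stated number of steps.

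Finally, the original instance has optimal dual potentials of oscillation at most $(n-1)C$, given by shortest path distances in the residual graph of an optimum. The new edges have positive reduced cost for these potentials, so no optimal flow uses them. □

## A Elementary inequalities

For $a>-1$ we have $\psi(a)=a-\ln(1+a)=\int_0^a\frac u{1+u}\,du$. Hence $\psi(\theta a)$ is non-negative and non-decreasing in $\theta\in[0,1]$, and
$$\psi(a)\le a^2\qquad\text{for }|a|\le1/2,\tag{A.1}$$
$$\psi(a)\ge\frac{a^2}{2(1+\rho)}\qquad\text{for }\rho\ge0\text{ and }-1<a\le\rho,\tag{A.2}$$
$$\psi(a)\le\max\{a,\,-\ln(1+a)\}\qquad\text{for }a>-1.\tag{A.3}$$
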